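# Weighted Set Cover by Expanded Balls in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted set cover for $n$ points and balls in Euclidean space of unbounded dimension. The chosen balls may be expanded about their centers by a factor $\rho$, and their weight is compared with the optimum without expansion.

For every fixed $\rho<\sqrt3$, the problem is nearly as hard as general set cover: no ratio $(\log n)^{1-\varepsilon}$ is achievable. At $\rho=\sqrt3$ the exponent drops to exactly $1/2$. We give a randomized algorithm with ratio $O(\sqrt{\log n}\,(\log\log n)^{3/2})$, and exclude $(\log n)^{1/2-\varepsilon}$. For $\rho=\sqrt{3+\delta}$ and small $\delta>0$, the best ratio is $\Theta(1/\delta)$.

The algorithms allow arbitrary radii and weights. The lower bounds hold for unweighted congruent balls, assuming that NP has no randomized quasi-polynomial time algorithms. As integrality gaps they are unconditional.

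## 1 Introduction

The greedy algorithm approximates weighted set cover within a logarithmic factor [Chv79], and this is optimal unless $\mathrm P=\mathrm{NP}$ [DS14]. Geometric instances can be much easier. Weighted disks in the plane admit a constant factor approximation [Var10, CGKS12] and a quasi-polynomial time approximation scheme [MRR15].

Har-Peled and Lee [HL08] showed that a little slack in the geometry helps further. If the chosen objects may expand slightly, then weighted cover by fat objects has a PTAS in every fixed dimension. Their proof packs objects into grid cells, so it depends heavily on the dimension. We ask what expansion is worth when the dimension is part of the input.

In general metric spaces the answer is simple. With expansion $3$, a primal-dual argument as in [CP04] finds a cover of at most the optimal weight. With any smaller expansion, the problem contains general set cover.

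Less is known in Euclidean space. For unweighted congruent balls, expansion $1+\sqrt3$ suffices to match the optimal size [NSS20], and doing so with expansion below $\sqrt7$ is NP-hard [FG88]. Alon *et al.* [AHMW26] give dimension-free nets for slightly enlarged balls, at the price of a logarithmic factor. The distance ratio $\sqrt3$ arises when $z$-sets are covered by their $(z-1)$-subsets, a problem studied in [CKL22, GS20].

**Our results.** The input is a set $P$ of points and a set $\mathcal B$ of nonnegatively weighted closed balls covering $P$. Let $n=|P|+|\mathcal B|$. A ball $B$ with center $c_B$ and radius $r_B>0$ **$\rho$-covers** $p$ if $\|p-c_B\|\le\rho r_B$. In the language of [HL08], this is expansion by the fraction $\rho-1$.

Let $\mathrm{opt}$ be the minimum weight of a $1$-cover, and let $\mathrm{lp}\le\mathrm{opt}$ be the value of the standard linear relaxation. An algorithm has **ratio** $K$ if it returns a $\rho$-cover of weight at most $K\cdot\mathrm{opt}$. For randomized polynomial time algorithms we obtain the following bounds.

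| Expansion | Ratio achieved | Ratio excluded |
|---|---|---|
| fixed $1\le\rho<\sqrt3$ | $O(\log n)$, by greedy | $(\log n)^{1-\varepsilon}$ |
| $\rho=\sqrt3$ | $O(\sqrt{\log n}\,(\log\log n)^{3/2})$ | $(\log n)^{1/2-\varepsilon}$ |
| $\rho=\sqrt{3+\delta}$, fixed $0<\delta\le1/12$ | $O(1/\delta)$ | $1/(32\delta)$ |

The first two lower bounds hold for every $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$. The third holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Rounding with expansion.** Both new upper bounds come from repeated randomized rounding, which is set up in Section 2. Section 3 gives the bound $O(1/\delta)$ by a local analysis, related in spirit to core-sets for enclosing balls [BC03].

**The critical expansion.** At $\sqrt3$ the local analysis fails, but only at points whose balls are nearly congruent and lie in nearly orthogonal directions. Section 4 shows that an instance in which this obstruction persists must be very large. The bound extends below the threshold. For example, for a small fixed $\delta$, expansion $\sqrt{3-\delta}$ allows ratio $O(\delta\log(1/\delta)\log n)$ for large $n$. The proof uses an elimination order, as quasi-uniform sampling does [Var10, CGKS12].

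**Lower bounds.** In Section 5 we transfer hypergraph vertex cover to a problem of covering points by lines, and then turn the lines into balls. The transfer is a quantitative dense model argument, in the tradition of [CG16, CFZ15], with a sampling step like that of Katz and Trevisan [KT00]. Below $\sqrt3$, a variant of the short code [BGH+15] makes the instance much smaller. This accounts for the difference between the exponents $1/2$ and $1$.

## 2 Rounding with expansion

### 2.1 Preliminaries

The algorithm has a parameter $K\ge1$ and works in rounds. In each round it computes an optimal fractional $1$-cover $x$ of the remaining points. It then picks each ball $B$ independently with probability $\min(1,Kx_B)$, and deletes the points that are now $\rho$-covered.

For the analysis, let each ball $B$ arrive according to an independent Poisson process of rate $x_B$. Let $S(t)$ be the set of balls that arrive by time $t$, and let $S_q(t)$ consist of those that contain $q$. Disjoint time intervals give independent samples. Since $1-e^{-Kx_B}\le\min(1,Kx_B)$, we may assume that the balls picked in a round include $S(K)$.

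We will let each point **trust** some of the balls containing it. A ball **survives** if some point that trusts it is not $\rho$-covered by $S(K)$.

**Lemma 2.1** *Let $\zeta>0$. Suppose that for every subset of $P$, and every fractional cover $x$ of it, trust can be assigned so that*

- *each point trusts balls of total $x$-value at least $\zeta$, and*
- *each ball survives with probability at most $\zeta/2$.*

*Then a $\rho$-cover of weight at most $4K\cdot\mathrm{lp}$ can be computed in expected polynomial time.*

*Proof:* Giving value $x_B/\zeta$ to each surviving ball fractionally covers the points left after the round. Thus each round at least halves the expected value of the relaxation, and the expected total weight is at most $2K\cdot\mathrm{lp}$.

Each point is deleted with probability at least $1-1/e$ per round, so the expected number of rounds is $O(\log n)$. Repeat the whole procedure until the weight is at most $4K\cdot\mathrm{lp}$. ∎

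Trust appears only in the analysis, and need not be computed.

### 2.2 Covering the points inside one ball

For a probability distribution $\lambda$ on balls, put $m_\lambda=\sum_A\lambda_Ac_A$ and $R_\lambda=\sum_A\lambda_Ar_A^2$.

**Definition 2.2** For $\kappa>0$, let
$$D_\kappa(B,\lambda)=\frac{\|m_\lambda-c_B\|^2+r_B^2-\kappa R_\lambda}{r_B^2}.$$
The **slack** $s_\kappa(B,S)$ is the minimum of $1$ and of $D_\kappa(B,\lambda)$ over all $\lambda$ supported on $S$. We write $s$ for $s_{\rho^2-1}$.

The next lemma shows that small slack pushes the uncovered points of $B$ away from its center at an exponential rate.

**Lemma 2.3** *Let $b\ge-1$, $0<\gamma\le1$ and $\ell=\lceil\log_2(4/\gamma)\rceil$. Let $U\subseteq B$ be a finite set with $\mathrm{dist}(c_B,\mathrm{conv}\,U)^2\ge(b+\gamma)r_B^2$. Suppose that*
$$\mathbf E\big[(s(B,S_q(t_i))-b)_+\big]\le\varepsilon_i\qquad\text{for all }q\in U\text{ and }0\le i<\ell .$$
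*Then $S(\sum_it_i)$ fails to $\rho$-cover $U$ with probability at most $\gamma^{-1}\sum_i2^{-i}\varepsilon_i$.*

*Proof:* Assume that $B$ is the unit ball at the origin, and put $\kappa=\rho^2-1$. Let $S$ be a set of balls containing a point $q\in B$, and let $p\in B$ be a point not $\rho$-covered by $S$. For $A\in S$ we have $\|p-c_A\|^2-\|q-c_A\|^2>\kappa r_A^2$. Hence
$$1-\|q\|^2+2\langle c_A,q-p\rangle>\kappa r_A^2 .$$
This inequality is affine in $p$, so it holds for every convex combination $\bar p$ of such points. Average it over $A\sim\lambda$, and use $2\langle m_\lambda,q-\bar p\rangle\le\|m_\lambda\|^2+\|q-\bar p\|^2$. This gives $\|\bar p\|^2-2\langle q,\bar p\rangle>-D_\kappa(B,\lambda)$. The left side is also at least $-\|q\|^2\ge-1$. Therefore
$$\|\bar p\|^2\ge2\langle q,\bar p\rangle-s(B,S).\tag{1}$$

Split time into phases of lengths $t_0,\dots,t_{\ell-1}$. Let $U_i$ be the part of $U$ that is not $\rho$-covered before phase $i$. If $U_i\ne\emptyset$, let $\bar q_i=\sum_{q\in U_i}\omega_qq$ be the point of $\mathrm{conv}\,U_i$ nearest to the origin, and put $a_i=\|\bar q_i\|^2$. Define
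$$Y_i=\sum_{q\in U_i}\omega_q\,\big(s(B,S_q^i)-b\big)_+,$$
where $S^i_q$ consists of the balls containing $q$ that arrive in phase $i$. If $U_i=\emptyset$, put $Y_i=0$. The coefficients $\omega_q$ depend only on earlier phases, so $\mathbf E[Y_i]\le\varepsilon_i$.

Suppose that $U_\ell\neq\emptyset$. Since $\bar q_{i+1}\in\mathrm{conv}\,U_i$, we have $\langle\bar q_i,\bar q_{i+1}\rangle\ge a_i$. Averaging (1) over $q\sim\omega$, with $\bar p=\bar q_{i+1}$, gives
$$a_{i+1}-b\ge2(a_i-b)-Y_i .$$
Hence $2\ge a_\ell-b\ge2^\ell\big(\gamma-\sum_i2^{-i-1}Y_i\big)$, and so $\sum_i2^{-i}Y_i\ge\gamma$. Markov's inequality completes the proof. ∎

### 2.3 Balls through a common point

**Observation 2.4** *If $A$ intersects $B$, $\kappa\ge1.9$, and $s_\kappa(B,\{A\})>-0.1$, then $r_A<3r_B$.*

Indeed, if $z=r_A/r_B\ge3$, then the slack is at most $(1+z)^2+1-1.9z^2\le-0.1$.

**Lemma 2.5** *Let $B_1,\dots,B_k$ contain the origin, with centers $c_i$ and radii $r_i$. Suppose that $D_2(B_i,\lambda)\ge\sigma_i$ for every $\lambda$ supported on the other balls. Then every distribution $\pi$ with all $\pi_i<1$ satisfies*
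$$\|m_\pi\|^2+\sum_i\pi_i\big(r_i^2-\|c_i\|^2\big)+\sum_i\pi_i(1-\pi_i)^2\sigma_ir_i^2\;\le\;2R_\pi\sum_i\pi_i^2 .$$

*Proof:* Let $\lambda$ be $\pi$ conditioned on avoiding $i$. Then $(1-\pi_i)(c_i-m_\lambda)=c_i-m_\pi$ and $(1-\pi_i)R_\lambda=R_\pi-\pi_ir_i^2$. Multiplying the hypothesis by $(1-\pi_i)^2r_i^2$ gives
$$\|c_i-m_\pi\|^2\ge2(1-\pi_i)R_\pi-(1-\pi_i^2)r_i^2+(1-\pi_i)^2\sigma_ir_i^2 .$$
Replace $1-\pi_i^2$ by $1$ and average over $i\sim\pi$. The left side averages to $\sum_i\pi_i\|c_i\|^2-\|m_\pi\|^2$, and the claim follows by rearranging. ∎

## 3 Expansion above $\sqrt3$

In this section $\rho^2=3+\delta$, with $0<\delta\le1$. Put $\sigma(B,S)=(s_2(B,S))_+\in[0,1]$.

**Lemma 3.1** *For every point $q$ and every $t>0$, we have $\sum_{B\ni q}x_B\,\mathbf E[\sigma(B,S_q(t))]\le20/t$.*

*Proof:* Let $S$ be any set of balls containing $q$. For $B\in S$ put $\sigma_B=\sigma(B,S\setminus\{B\})$, and let $\Sigma=\sum_{B\in S}\sigma_B$. We first show that $\Sigma\le20$.

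Assume that $\Sigma>1$. Apply Lemma 2.5 to the balls with $\sigma_B>0$, taking $\pi_B=\sigma_B/\Sigma\le1/\Sigma$. By Observation 2.4, these balls satisfy $r_B^2\ge R_\pi/9$. The lemma therefore gives $\Sigma(1-1/\Sigma)^2\le18$, so $\Sigma\le20$.

Now let $f_B=\mathbf E[\sigma(B,S_q(t)\setminus\{B\})]$. By independence, $\sum_{B\ni q}(1-e^{-tx_B})f_B\le20$. Since $\sigma(B,S)=0$ whenever $B\in S$, we also have $\mathbf E[\sigma(B,S_q(t))]=e^{-tx_B}f_B$. The claim follows from $ze^{-z}\le1-e^{-z}$. ∎

**Theorem 3.2** *For weighted balls of arbitrary radii in any dimension, and $0<\delta\le1$, a $\sqrt{3+\delta}$-cover of weight $O(1/\delta)\cdot\mathrm{lp}$ can be computed in expected polynomial time.*

*Proof:* We first check that $s\le\frac32\sigma-\frac\delta2$. This is clear if $\sigma=1$. Otherwise some $\lambda$ has $D_2(B,\lambda)\le\sigma$, which implies $2R_\lambda\ge(1-\sigma)r_B^2$. Hence $s\le\sigma-\delta(1-\sigma)/2\le\frac32\sigma-\frac\delta2$.

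Put $\tau=\delta/48$, $\tau_i=\tau(3/2)^i$ and $t_i=(200/\tau)(5/6)^i$. Let $q$ trust a ball $B\ni q$ if $\mathbf E[\sigma(B,S_q(t_i))]\le\tau_i$ for all $i\ge0$. By Lemma 3.1, the untrusted balls containing $q$ have total $x$-value at most $\sum_i20/(t_i\tau_i)=1/2$.

Apply Lemma 2.3 to the points trusting $B$, with $b=-\delta/2$, $\gamma=\delta/2$ and $\varepsilon_i=\frac32\tau_i$. For $K=\sum_it_i=O(1/\delta)$, the ball survives with probability at most $12\tau/\delta=1/4$. Thus Lemma 2.1 applies with $\zeta=1/2$. ∎

## 4 Expansion $\sqrt3$ and slightly below

In this section $\rho^2=3-\delta$, so $s=s_{2-\delta}$. Put
$$\zeta=1/100,\qquad k=\lceil1/\delta\rceil,\qquad\theta=\sqrt{C\delta},$$
where $C$ is a large absolute constant fixed in Lemma 4.1. We assume that $\delta$ is small enough that $\theta\le10^{-3}$.

### 4.1 Two kinds of points

Let $\mu_q$ be the restriction of $x$ to the balls containing $q$, scaled down to a probability distribution. A ball $B\ni q$ is **strong** for $q$ if $k-1$ independent draws from $\mu_q$ form, with probability at least $\zeta$, a set $S$ with $s(B,S)\le-\delta$. The point $q$ is **easy** if its strong balls have $\mu_q$-measure at least $\zeta$. Otherwise it is **hard**.

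For balls $A$ and $B$ containing $q$, call $A$ a **partner** of $B$ at $q$ if
$$|\langle c_A-q,\,c_B-q\rangle|+|r_A^2-r_B^2|+\big(r_B^2-\|c_B-q\|^2\big)\le\theta^2r_B^2 .$$
Call $B$ **good** for $q$ if its partners have $\mu_q$-measure at least $2/3$.

**Lemma 4.1** *Let $q$ be hard.*

*(i) For every unit vector $u$, we have $\mu_q\{A:\langle c_A-q,u\rangle\ge\theta r_A\}\le0.03$.*

*(ii) The balls that are good for $q$ have $\mu_q$-measure at least $0.85$.*

*Proof:* Take $q$ as the origin. Draw $A_1,\dots,A_k$ independently from $\mu_q$, with centers $c_i$ and radii $r_i$. Let $E$ be the set of indices $i$ for which the slack of $A_i$ against the other draws exceeds $-\delta$. As $q$ is hard, $\Pr[i\notin E]\le2\zeta$.

Let $r$ be the largest radius in $E$. By Observation 2.4, all radii in $E$ exceed $r/3$. Hence $D_2(A_i,\lambda)\ge-10\delta$ for $i\in E$ and $\lambda$ supported on $E\setminus\{i\}$.

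Put $d_i=r_i^2-\|c_i\|^2\ge0$. For nonempty $I\subseteq E$, let $m_I$ be the mean of the centers in $I$. Lemma 2.5, with $\pi$ uniform on $I$, gives
$$\|m_I\|^2+\frac1{|I|}\sum_{i\in I}d_i\le\Big(10\delta+\frac2{|I|}\Big)r^2 .\tag{2}$$
For $|I|=1$ this holds trivially.

(i) Let $I$ be the set of $i\in E$ with $\langle c_i,u\rangle\ge\theta r_i$. If $I\neq\emptyset$, then $\|m_I\|\ge\theta r/3$. For large $C$, (2) then forces $|I|\le\zeta k$. So the expected number of all draws with $\langle c_i,u\rangle\ge\theta r_i$ is at most $3\zeta k$.

(ii) For distinct $i,j\in E$, put
$$a_{ij}=2\langle c_i,c_j\rangle+2(r_j^2-r_i^2)+d_i .$$
If $\lambda$ is uniform on $I\subseteq E\setminus\{i\}$, then $r_i^2D_2(A_i,\lambda)=\|m_I\|^2-|I|^{-1}\sum_{j\in I}a_{ij}$. Take $I=\{j:a_{ij}>0\}$. By (2) and $k\delta\le2$,
$$\sum_j(a_{ij})_+\le(20\delta k+2)r^2\le42r^2 .$$
On the other hand, $\sum_{i\ne j}a_{ij}\ge2\sum_{i\ne j}\langle c_i,c_j\rangle\ge-2kr^2$. Thus $\sum_{i\ne j}|a_{ij}|\le86kr^2$. Also $\sum_{i\in E}d_i\le22r^2$, by (2). Now use the identities
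$$a_{ij}+a_{ji}=4\langle c_i,c_j\rangle+d_i+d_j,\qquad a_{ij}-a_{ji}=4(r_j^2-r_i^2)+d_i-d_j .$$
They give, with an absolute constant,
$$\sum_{i\ne j\in E}\frac{|\langle c_i,c_j\rangle|+|r_j^2-r_i^2|+d_i}{r_i^2}=O(k).$$
For large $C$, at most $O(k/\theta^2)\le\zeta k(k-1)$ of these terms exceed $\theta^2$. Including the pairs with an index outside $E$, we find that $A_2$ fails to be a partner of $A_1$ with probability at most $5\zeta$. By Markov's inequality, the balls that are not good have measure at most $15\zeta$. ∎

The slack of a good ball may be positive. However, it is small except with exponentially small probability.

**Lemma 4.2** *If $B$ is good for a hard point $q$, and $t\ge4\lceil\theta^{-2}\rceil$, then $\Pr[s(B,S_q(t))>21\theta^2]\le e^{-t/16}$.*

*Proof:* Take $q=0$ and $r_B=1$. We run a perceptron-type process on the arrivals. Let $w$ be the sum of the centers accepted so far. Accept an arriving ball $A$ if it is a partner of $B$ and $\langle c_A,w\rangle\le\theta r_A\|w\|$.

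By Lemma 4.1(i), the acceptable balls always have total rate at least $2/3-0.03>1/2$. So the number accepted by time $t$ dominates a Poisson variable with mean $t/2$. Except with probability $e^{-t/16}$, it is at least $t/4\ge\lceil\theta^{-2}\rceil$.

Partners have radius at most $2$, so an acceptance increases $\|w\|^2$ by at most $4\theta\|w\|+4$. By induction, $\|w\|\le2(\sqrt j+\theta j)$ after $j$ acceptances.

Let $\lambda$ be uniform on the first $\lceil\theta^{-2}\rceil$ accepted arrivals. Then $\|m_\lambda\|\le4\theta$, $\langle m_\lambda,c_B\rangle\ge-\theta^2$ and $R_\lambda\ge1-\theta^2$. Therefore
$$D_{2-\delta}(B,\lambda)\le16\theta^2+2\theta^2+2-(2-\delta)(1-\theta^2)\le21\theta^2.\qquad∎$$

### 4.2 A counting argument

A **cap** of $B$ is a set $\{p\in B:\langle p-c_B,u\rangle\ge5\theta r_B\}$, where $u$ is a unit vector. Lemmas 2.3 and 4.2 can handle exponentially many caps per ball. The next lemma bounds the number that we need.

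**Lemma 4.3** *There is a number $M$ with $\log M=O(1/\delta+\delta\log n)$ for which the following holds. Each hard point $q$ can be made to trust good balls of $\mu_q$-measure at least $\zeta$, so that the hard points trusting any ball $B$ lie in at most $M$ caps of $B$.*

*Proof:* Put
$$T=\lfloor10^{-6}\theta^{-2}\rfloor=\Theta(1/\delta),\qquad\Gamma=2^{11}n^{10/T},\qquad M=2^{T+1}+\lceil\Gamma\ln n\rceil .$$
The bound on $\log M$ holds because $\log\log n=O(\sqrt{\log n})=O(1/\delta+\delta\log n)$.

Join each hard point to its good balls. While there is a ball whose remaining neighbors lie in $M$ of its caps, let those neighbors trust it, and delete it. Delete a point as soon as it trusts measure at least $\zeta$. It suffices to show that all points get deleted.

Suppose not, and consider the remaining graph. The neighbors of each point have measure at least $0.84$, and no ball has all its neighbors in $M$ caps. We build a walk $B_0,q_1,B_1,\dots,q_T,B_T$ in this graph and derive a contradiction.

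*Setup.* Normalize so that $B_0$ is the unit ball at the origin. Write
$$\xi_i=q_i-c_{B_{i-1}},\qquad\eta_i=c_{B_i}-q_i,\qquad w_i=\sum_{j\le i}\xi_j,\qquad v_i=\sum_{j\le i}\eta_j .$$
Two balls that are good for the same point have a common partner, so their squared radii differ by a factor of at most $1+3\theta^2$. Hence all squared radii on the walk lie in $[0.99,1.01]$. By the definition of partners, $\|\xi_i\|^2$ and $\|\eta_i\|^2$ lie in $[0.98,1.02]$.

Say that a vector $\xi$ **points to** an input center $y\ne0$ if $\langle\xi,y\rangle\ge6\theta\|y\|$. Give each such center the score $\Gamma^h$, where $h$ counts the steps $\xi_j$ so far that point to it.

*Choosing $q_i$.* We choose a neighbor of $B_{i-1}$ such that:

- (a) $|\langle\xi_i,z\rangle|\le6\theta\|z\|$ for $z=v_{i-1}$, and for every subset sum $z$ of $\xi_1,\dots,\xi_{i-1}$;
- (b) the centers to which $\xi_i$ points carry at most a $1/\Gamma$ fraction of the total score.

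To see that this is possible, note that the neighbors violating (a) lie in at most $2^{T+1}$ caps. Next, draw $\lceil\Gamma\ln n\rceil$ centers independently, with probabilities proportional to their scores. The step to a fixed neighbor violating (b) points to none of them with probability less than $1/n$. So the neighbors violating (b) lie in $\lceil\Gamma\ln n\rceil$ caps. Since $M$ caps cannot contain all the neighbors, some neighbor satisfies both conditions.

*Choosing $B_i$.* We choose a neighbor of $q_i$ such that $|\langle\eta_i,z\rangle|\le6\theta\|z\|$ for $z=w_i$ and for $z=v_{i-1}$. By Lemma 4.1(i), this excludes measure at most $0.12$, so a choice exists.

*The endpoint.* We have $6\theta\sqrt{2T}\le0.01$. By induction, every vector $z$ above has norm at most $\sqrt{2T}$, and every inner product controlled above is at most $0.01$ in absolute value. Consequently, for all $I\subseteq\{1,\dots,T\}$,
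$$\Big\|\sum_{i\in I}\xi_i\Big\|^2\le1.04|I|,\qquad\|w_T\|^2\ge0.96T,\qquad\|v_T\|^2\le1.04T,\qquad|\langle w_T,v_T\rangle|\le0.02T .$$
The center $y=w_T+v_T$ of $B_T$ thus satisfies $\langle w_T,y\rangle\ge0.94T$ and $\|y\|^2\le2.12T$. Let $I$ be the set of $i$ for which $\xi_i$ points to $y$. Then
$$\frac{\sqrt T}2\le\Big\langle w_T,\frac y{\|y\|}\Big\rangle\le\sqrt{2|I|}+6\theta T\le\sqrt{2|I|}+0.01\sqrt T .$$
Hence $|I|\ge T/10$, and the final score of $y$ is at least $\Gamma^{T/10}>2^Tn$. But by (b), each step at most doubles the total score, which starts at no more than $n$. This is a contradiction. ∎

### 4.3 The result

**Theorem 4.4** *For weighted balls of arbitrary radii in any dimension, and $0<\delta\le1/2$, a $\sqrt{3-\delta}$-cover of weight*
$$O\Big(\delta\log\frac1\delta\cdot\log n+\frac1\delta\log^2\frac1\delta\Big)\cdot\mathrm{lp}$$
*can be computed in expected polynomial time. In particular, a $\sqrt3$-cover of weight $O(\sqrt{\log n}\,(\log\log n)^{3/2})\cdot\mathrm{lp}$ can be computed in expected polynomial time.*

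*Proof:* If $\theta>10^{-3}$, then $\delta=\Omega(1)$ and the greedy algorithm suffices. Otherwise, let easy points trust their strong balls, and assign trust for hard points by Lemma 4.3. For a large constant $C'$, put
$$t=C'\big(\log M+\delta^{-1}\log(1/\delta)\big),\qquad K=t\,\lceil\log_2(4/\delta)\rceil .$$
Fix a ball $B$. We use Lemma 2.3 with $\gamma=\delta$ and all $t_i=t$.

Let $q$ be an easy point that trusts $B$. Except with probability $e^{-t/8}$, the sample $S_q(t)$ contains $\lfloor t/2k\rfloor$ independent groups of $k-1$ draws from $\mu_q$. Each group gives slack at most $-\delta$ with probability at least $\zeta$. Hence $\Pr[s(B,S_q(t))>-\delta]\le\delta^2$. Take $b=-\delta$ and $\varepsilon_i=2\delta^2$. The easy points trusting $B$ are then all $\rho$-covered, except with probability $4\delta\le\zeta/4$.

The hard points that trust $B$ and lie in one cap have their convex hull at squared distance at least $25\theta^2r_B^2$ from $c_B$. By Lemma 4.2, we may take $b=21\theta^2$ and $\varepsilon_i=e^{-t/16}$. Summed over the $M$ caps, the failure probability is at most $2Me^{-t/16}/\delta\le\zeta/4$.

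So $B$ survives with probability at most $\zeta/2$, and Lemma 2.1 applies. For the last claim, take $\delta=\Theta\big(\sqrt{\log\log n/\log n}\big)$. ∎

## 5 Lower bounds

### 5.1 From hypergraphs to lines

An **$L$-grid of order $q$** is a finite set $X$ with $L\ge2$ partitions, called **directions**, into $q$-element **lines**. Lines of different directions must share at most one point. Each direction has $\Lambda=|X|/q\ge q$ lines.

Let $H$ be a nonempty $L$-uniform $L$-partite hypergraph, with parts $V_1,\dots,V_L$ of size $Q$. Let $\tau$ and $\tau^*$ be its vertex cover number and its fractional vertex cover number. By adding isolated vertices, we may assume that $W=LQ$ exceeds a large absolute constant.

Label each line of direction $i$ independently by a uniformly random vertex of $V_i$. Let $P$ be the set of points of $X$ whose $L$ labels form an edge of $H$.

**Lemma 5.1** *If $q\ge W^{20L}$, then the following hold with probability at least $0.9$.*

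*(i) The set $P$ has a cover by at most $2\tau\Lambda/Q$ lines, and a fractional cover of value at most $2\tau^*\Lambda/Q$.*

*(ii) Every cover of $P$ by lines has at least $\tau\Lambda/(2Q)$ members.*

*Proof:* By the Chernoff bound, with probability at least $0.95$ every label is used at most $2\Lambda/Q$ times. Giving each line the value of its label in an optimal integral or fractional vertex cover proves (i).

For (ii), define a **state** to be a family of functions $g_v$ with values in $\{0,1,Q\}$. For $v\in V_i$, the function $g_v$ is defined on the lines of direction $i$, and we also view it as a function on $X$. With expectations denoting uniform averages, let
$$\Phi(g)=\sum_v\big(1-\mathbf E\,g_v\big)+\sum_{e\in H}\mathbf E_{y\in X}\prod_{v\in e}g_v(y).$$
For $v\in V_i$ and a line $\ell$ of direction $i$, let $\nu_v(\ell)$ be $Q$ if $\ell$ has label $v$, and $0$ otherwise. Also put
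$$F_v(y)=\sum_{e\ni v}\ \prod_{u\in e\setminus\{v\}}g_u(y),\qquad\varphi_v(\ell)=\frac1q\sum_{y\in\ell}F_v(y).$$
We claim that with probability at least $0.95$, every direction $i$ and every state satisfy
$$\sum_{v\in V_i}\mathbf E_\ell\big[(\nu_v-1)(1-\varphi_v)_+\big]\le\frac1{2L}.\tag{3}$$

*Proof of (3).* Fix $i$ and a state. Form a set $\Omega$ by taking each line of the other directions independently with probability $p=W^{-5}$. Call $y$ *seen* if its $L-1$ lines in those directions all belong to $\Omega$. Define
$$\hat\varphi_v(\ell)=\frac1{q\,p^{L-1}}\sum_{y\in\ell\text{ seen}}F_v(y).$$
The points of $\ell$ are seen independently, because a line of another direction meets $\ell$ at most once. As $0\le F_v\le Q^{2L}$, the estimate $\hat\varphi_v(\ell)$ has mean $\varphi_v(\ell)$ and variance at most $Q^{4L}/(qp^L)\le W^{-11L}$. By Markov's inequality, some choice of $\Omega$ satisfies
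$$|\Omega|\le3pL\Lambda\qquad\text{and}\qquad\sum_{v\in V_i}\mathbf E_\ell|\hat\varphi_v-\varphi_v|\le3QW^{-5L}.$$
Since $|\nu_v-1|\le Q$, replacing $\varphi$ by $\hat\varphi$ changes the left side of (3) by at most $1/(4L)$.

The family $\hat\varphi$ is determined by $\Omega$ and by the values of the state on $\Omega$. So it belongs to a collection that does not depend on the labels and has size at most
$$\big(e\,3^Q/(3p)\big)^{3pL\Lambda}=\exp\big(O(\Lambda W^{-4}\log W)\big).$$
For a fixed $\hat\varphi$, the left side of (3) is an average of $\Lambda$ independent variables, each of mean zero and range of length at most $Q$. By Hoeffding's inequality, it exceeds $1/(4L)$ with probability at most $\exp(-\Lambda/(8W^2))$. A union bound over the collection and the $L$ directions proves (3).

*Decoding a cover.* Let $S$ be a set of lines covering $P$. Start with $g_v(\ell)=\nu_v(\ell)\mathbf 1[\ell\notin S]$. All the products in $\Phi$ vanish, so $\Phi=Q|S|/\Lambda$.

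For $i=1,\dots,L$ in turn, replace every $g_v$ with $v\in V_i$ by $\mathbf 1[\varphi_v<1]$. The part of $\Phi$ that depends on these functions is $\sum_{v\in V_i}\mathbf E_\ell[g_v(\varphi_v-1)]$. Before the replacement it is at least $-\sum_v\mathbf E_\ell[\nu_v(1-\varphi_v)_+]$. Afterwards it equals $-\sum_v\mathbf E_\ell[(1-\varphi_v)_+]$. By (3), the $L$ replacements increase $\Phi$ by at most $1/2$ in total.

At the end, all the functions take values in $\{0,1\}$. For $y\in X$, let $C_y=\{v:g_v(y)=0\}$. Then $\Phi$ is the average, over $y$, of $|C_y|$ plus the number of edges missed by $C_y$. Each such sum is at least $\tau$. Hence $Q|S|/\Lambda\ge\tau-1/2\ge\tau/2$. ∎

### 5.2 From lines to balls

A **$\rho$-realization** of a grid maps its points to points, and its lines to congruent balls, in some Euclidean space. Each ball must contain the points of its line and must not $\rho$-cover any other point of the grid. For $\rho\ge1$, the $\rho$-covers and the $1$-covers are then both exactly the covers by lines.

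**Lemma 5.2** *There is an explicit $L$-grid of order $q$, with $q^L$ points, that has a $\sqrt{3+1/(2L)}$-realization.*

*Proof:* Take $X=\{1,\dots,q\}^L$ with its axis-parallel lines. Use orthonormal vectors $e_{j,a}$, and put $t=1/(2L)$. Map $y$ to $(1-t)\sum_je_{j,y_j}$. Center the ball of the line through $y'$ in direction $i$ at $\sum_{j\ne i}e_{j,y'_j}$.

If $y$ and $y'$ differ in $h$ coordinates other than $i$, the squared distance is $1-2t+Lt^2+2h(1-t)$. For $h=0$ this is $r^2=1-3/(4L)$, which we take as the squared radius. For $h\ge1$ it is at least $3r^2+1/(2L)>(3+1/(2L))r^2$. ∎

A slightly smaller expansion allows far fewer points.

**Lemma 5.3** *Let $h\ge1$ be an integer, let $\rho^2<3-2^{1-h}$, and let $q=2^k$. There is an explicit $L$-grid of order $q$, with at most $q^{\lceil\log_2(L+1)\rceil^h}$ points, that has a $\rho$-realization.*

*Proof:* Let $m=\lceil\log_2(L+1)\rceil$, and let $V$ be the space of symmetric tensors in $(\mathbb F_2^m)^{\otimes h}$. Choose distinct nonzero $z_1,\dots,z_L\in\mathbb F_2^m$, and put $u_i=z_i^{\otimes h}$. Take $X=V^k$. The lines of direction $i$ are the cosets of $\{0,u_i\}^k$. These subspaces intersect trivially, so this is a grid.

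For a uniformly random $a=(a_1,\dots,a_h)\in(\mathbb F_2^m)^h$, write
$$a(v)=\langle a_1\otimes\dots\otimes a_h,\,v\rangle,\qquad|v|=\Pr[a(v)=1],\qquad\beta=2^{-h}.$$
Clearly $|z^{\otimes h}|=\beta$ for $z\ne0$.

Every other nonzero $v\in V$ has $|v|\ge\frac32\beta$. Indeed, such a $v$ is not a product tensor, so its flattening along some mode $j$ has rank at least $2$. Contraction with $a_j$ leaves a nonzero tensor with probability at least $3/4$. Each further contraction keeps it nonzero with probability at least $1/2$.

We claim that every $v\in V\setminus\{0,u_i\}$ satisfies
$$\Pr[a(u_i)=0,\ a(v)=1]\ge\beta-\beta^2.\tag{4}$$
If $v$ or $v+u_i$ equals some $z^{\otimes h}$, then $z$ and $z_i$ are linearly independent, and (4) holds with equality. Otherwise the probability equals $(|v|+|v+u_i|-|u_i|)/2\ge\beta$.

For $y\in X$, define $a(y)\in\mathbb F_2^k$ coordinatewise. Map $y$ to $\sum_ae_{a,a(y)}$. Center the ball of the line through $y'$ in direction $i$ at $\sum_{a:\,a(u_i)=0}e_{a,a(y')}$, which depends only on the line. The squared distance between these two vectors is
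$$2^{mh}\big(\beta+2\Pr[a(u_i)=0,\ a(y-y')\ne0]\big).$$
If $y$ is on the line, this is $r^2=2^{mh}\beta$. Otherwise some coordinate of $y-y'$ lies outside $\{0,u_i\}$, and by (4) the squared distance is at least $(3-2\beta)r^2>\rho^2r^2$. ∎

Let $q$ be the least power of two that is at least $W^{20L}$. Combining Lemma 5.1 with either grid gives an instance with unweighted congruent balls. Its size satisfies
$$\log n=O(L^2\log W)\ \text{ for Lemma 5.2},\qquad\log n=O(L\log^hL\,\log W)\ \text{ for Lemma 5.3}.\tag{5}$$
For fixed $h$, the logarithm of the construction time obeys the same bounds.

### 5.3 Integrality gaps and hardness

**Theorem 5.4** *There are arbitrarily large instances with unweighted congruent balls in which every $\rho$-cover has size at least*

- *$\Omega(\log n/(\log\log n)^{h+1})\cdot\mathrm{lp}$, if $1\le\rho^2<3-2^{1-h}$ for a fixed integer $h$;*
- *$\Omega(\sqrt{\log n/\log\log n})\cdot\mathrm{lp}$, if $\rho=\sqrt3$;*
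- *$\Omega(1/\delta)\cdot\mathrm{lp}$, if $\rho=\sqrt{3+\delta}$ and $0<\delta\le1/12$.*

*Proof:* Let each part of $H$ consist of one marked vertex and at least $L$ others. The edges are all tuples with at least $L/2$ marked vertices. Giving value $2/L$ to each marked vertex shows that $\tau^*\le2$.

A set of fewer than $L/2$ vertices misses an edge. To find one, use the marked vertex in each part where it is not in the set, and any vertex outside the set in each other part. So $\tau\ge L/2$.

Lemma 5.1 now gives a gap of at least $L/16$. The first two claims follow from (5), with $W=O(L^2)$. For the third, use Lemma 5.2 with $L=\lfloor1/(2\delta)\rfloor$. ∎

For hardness we use a theorem of Guruswami, Sachdeva and Saket [GSS15]. Fix $k\ge4$. Given a $k$-uniform $k$-partite hypergraph $G$, its partition, and a number $a$, it is NP-hard to distinguish $\tau(G)\le a$ from $\tau(G)>(k/2-1)a$. Vertex weights can be removed in the usual way, by duplicating vertices.

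We amplify this gap with the standard lexicographic product. Let $G^1=G$. The vertex set of $G^{t+1}$ is $V(G)\times V(G^t)$. Its edges are the sets $\bigcup_{v\in e}\{v\}\times f_v$, where $e$ is an edge of $G$ and each $f_v$ is an edge of $G^t$. Then $G^t$ is $k^t$-uniform and $k^t$-partite. A set covers $G^{t+1}$ exactly when the vertices $v$ whose fibers cover $G^t$ form a cover of $G$. Hence $\tau(G^t)=\tau(G)^t$.

**Theorem 5.5** *Consider randomized polynomial time algorithms for unweighted congruent balls, with the dimension part of the input. Fix $0<\varepsilon<1/2$.*

*(i) For every fixed $1\le\rho<\sqrt3$, none has ratio $(\log n)^{1-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$.*

*(ii) For $\rho=\sqrt3$, none has ratio $(\log n)^{1/2-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$.*

*(iii) For $\rho=\sqrt{3+\delta}$, with fixed $0<\delta\le1/12$, none has ratio $1/(32\delta)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

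*Proof:* Let $G$ have $N$ vertices. Apply Lemma 5.1 to $H=G^t$, with $L=k^t$ and $Q=N^t$, and realize the grid. With probability at least $0.9$ the following hold.

- If $\tau(G)\le a$, then $\mathrm{opt}\le2a^t\Lambda/Q$.
- If $\tau(G)>(k/2-1)a$, then every $\rho$-cover has size greater than $(k/2-1)^ta^t\Lambda/(2Q)$.

So an algorithm with ratio at most $(k/2-1)^t/4$ distinguishes the two cases.

For (iii), take $t=1$ and $k=\lfloor1/(2\delta)\rfloor$, and use Lemma 5.2. The reduction runs in polynomial time, and $(k/2-1)/4\ge1/(32\delta)$.

For (i) and (ii), fix $k$ with $k/2-1\ge k^{1-\varepsilon/4}$. Take the least $t$ with $L=k^t\ge(\log N)^{8/\varepsilon}$. Then $\log W=O(L^{\varepsilon/8}\log L)$, and the reduction runs in time $2^{\mathrm{polylog}\,N}$. It excludes the ratio $L^{1-\varepsilon/4}/4$.

In case (i), use Lemma 5.3 with a sufficiently large constant $h$. By (5), $\log n\le L^{1+\varepsilon/4}$ for large $N$, so $(\log n)^{1-\varepsilon}\le L^{1-3\varepsilon/4}$.

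In case (ii), use Lemma 5.2. Now $\log n\le L^{2+\varepsilon/4}$, so $(\log n)^{1/2-\varepsilon}\le L^{1-\varepsilon}$.

For large $N$, both quantities are smaller than $L^{1-\varepsilon/4}/4$. ∎
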